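# Newton's method converges almost Q-quadratically in every persistent component from most starting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The componentwise behaviour of the unmodified Newton method is studied near a nonsingular root of a system with Hölder continuous second derivatives. Individual components are known not to inherit the Q-quadratic rate of the norm, and perturbed methods have been designed to repair this. We show that the failure is rare. A component of the error or of the residual is called *persistent* if it is not annihilated by the $n$-fold composition of the quadratic part of the Newton map. Every persistent component converges with Q-order at least $2-\epsilon$, from the first iteration on, for all starting points within distance $r$ of the root except a fraction $O(r^{c\epsilon})$. The remaining components are asymptotically negligible. All components are persistent if some directional derivative of the Jacobian at the root is nonsingular. Examples show that the loss $\epsilon$, the exceptional set and the persistence condition are all needed. The proof rests on a maximal inequality for the orbits of an arbitrary homogeneous quadratic map, and on a theorem showing that most Newton sequences are asymptotic to such orbits.

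**Key words.** nonlinear systems of equations, Newton's method, componentwise Q-superlinear convergence, superattracting fixed points

## 1. Introduction

Let $x^*$ be a root of the system
$$F(x)=0, \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has components $f_i$ and Jacobian $J(x)$. Throughout the paper we assume that

**A1.** $J(x^*)$ is nonsingular, and

**A2.** $F''$ exists and is Hölder continuous, with exponent $\alpha\in(0,1]$, near $x^*$.

The Newton iteration
$$x^{k+1}=N(x^k),\qquad N(x)=x-J(x)^{-1}F(x), \tag{1.2}$$
then converges Q-quadratically in norm from every $x^0$ close to $x^*$. Gould, Orban, Sartenaer and Toint [9] pointed out that a user often cares about a few variables only, and that these need not improve at each step. They gave the following example.

*Example 1.1* ([9]). Consider the equations
$$x_i^2+x_{i+1}=0,\qquad i=1,\dots,n, \tag{1.3}$$
with $n\ge2$ and indices taken modulo $n$. If $x^0\neq0$ is small and lies on a coordinate axis, each Newton step moves the iterate to the next axis. Every component therefore vanishes and reappears infinitely often. □

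The remedy proposed in [9], which grew out of work on interior-point methods [8], is to change the algorithm. One follows a path of solutions of perturbed systems. Each component in which the tangent to the path is nonzero then converges at a prescribed Q-order, which may be as close to two as desired.

This leaves open how Newton's method itself behaves. Is Example 1.1 typical? We show that it is not, and that the rate obtained in [9] is usually achieved with no modification at all.

To state the result, let
$$Q(v)=\tfrac12\,J(x^*)^{-1}F''(x^*)[v,v], \tag{1.4}$$
and write $Q^k$ for the $k$-fold composition of $Q$. An *observable* is a real function of the form
$$g(x)=\ell(x-x^*)+O(\|x-x^*\|^{1+\alpha}),$$
where $\ell$ is linear. The errors $x_i-x_i^*$ and the residuals $f_i(x)$ are the main examples. We call $g$ *persistent* if
$$\ell\circ Q^n\not\equiv0. \tag{1.5}$$
Our main result, Theorem 4.2, is that a persistent observable satisfies
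$$|g(x^{k+1})|\le|g(x^k)|^{2-\epsilon}\qquad\text{for all }k\ge0 \tag{1.6}$$
unless $x^0$ lies in a subset of relative measure $O(r^{c\epsilon})$ of the ball of radius $r$ about $x^*$. The other observables are asymptotically negligible beside the persistent ones.

Condition (1.5) is mild. It holds for all errors and residuals whenever the matrix $F''(x^*)[v,\cdot]$ is nonsingular for some $v$, as it is in Example 1.1. It also holds for all errors whenever $F''(x^*)\ne0$ and $J(x^*)$ is generic. The theorem concerns a given system in its given coordinates, and only the starting point varies.

There are two obstacles. First, the direction of the error evolves approximately by the map $Q$, whose dynamics may be chaotic and may bring the direction extremely close to a coordinate hyperplane. Standard polynomial inequalities bound the probability that this happens at a given step. That probability need not decay with $k$, so the bounds cannot be summed. We prove instead a maximal inequality that treats all steps at once (Theorem 3.1). Second, $N$ is only close to $Q$, and their difference is amplified along the orbit. We show that most Newton sequences are nevertheless asymptotic to exact orbits of $Q$ (Theorem 4.1).

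Earlier results on Q-rates for part of a Newton sequence rely on special structure. Superlinear convergence of the whole primal block of SQP methods is studied in [1,6], and a recent counterexample for stabilized SQP is given in [20]. For the norm, it is classical that the order is exactly two if $Q$ has no nonzero real root [16, 10.2.2].

The closest mathematical work is in complex dynamics. Equidistribution theorems describe the limit in mean of $2^{-k}\log|\ell\circ Q^k|$; see Fornæss and Sibony [7], Favre and Jonsson [5], Dinh and Sibony [4] and Taflin [19]. They assume that $Q$ has no nonzero complex root and that the hyperplane $\ell=0$ contains no component of an exceptional set. The first assumption fails for the optimality conditions of equality-constrained problems, and the second fails in Example 1.1. Moreover, they concern $Q$ and not $N$. In several variables, even a holomorphic map is in general not conjugate to its leading part [11], and the known conjugacy theorems need extra structure [2]. Our main theorem needs none of these assumptions. The idea of measuring a set of starting points by its density at the root appears in Griewank's work on singular problems [10].

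We use the maximum norm on $\mathbb R^n$ and $\mathbb C^n$. Closed balls are written $B(x,r)$ in $\mathbb R^n$ and $\mathbb D(z,\rho)$ in $\mathbb C^n$. A superscript on a map denotes composition. The letters $C$ and $c$ denote large and small positive constants which depend only on $F$ and $g$, and which may change from line to line. The Q-order of a sequence of nonzero numbers $a_k\to0$ is $\liminf\log|a_{k+1}|/\log|a_k|$.

In §2 we introduce the quadratic model, and in §3 we prove the maximal inequality. The convergence theorems follow in §4. Classes of problems to which they apply are described in §5, their sharpness is examined in §6, and §7 concludes.

## 2. A quadratic model of Newton's method

Replacing $F(x)$ by $F(x^*+x/\gamma)$ moves the root to the origin and replaces $Q$ by $Q/\gamma$. In the proofs we may therefore assume that
$$x^*=0\qquad\text{and}\qquad\|Q(z)\|\le\tfrac18\|z\|^2\quad(z\in\mathbb C^n). \tag{2.1}$$
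Polarization then gives $\|DQ(z)\|\le\frac12\|z\|$. Each $Q^k$ maps $\mathbb D(0,\rho)$ into itself for $\rho\le8$. By Cauchy's estimates, the first and second derivatives of $Q^k$ are bounded on $\mathbb D(0,6)$, uniformly in $k$.

**Lemma 2.1.** *Suppose that* **A1**–**A2** *hold. Then $N$ is continuously differentiable near $0$, and*
$$N(x)-Q(x)=O(\|x\|^{2+\alpha}),\qquad DN(x)-DQ(x)=O(\|x\|^{1+\alpha}).$$

*Proof.* Differentiating (1.2) gives $DN(x)h=J(x)^{-1}F''(x)[h,J(x)^{-1}F(x)]$. Since $J(x)^{-1}F(x)=x+O(\|x\|^2)$, the second estimate follows from **A2**. The first follows by integration. ∎

The map $Q$ need not have full rank, but its rank stabilizes under composition. From now on we put
$$P=Q^n,\qquad q=2^n.$$

**Lemma 2.2.** *If a polynomial $H$ satisfies $H\circ P\not\equiv0$, then $H\circ Q^k\not\equiv0$ for all $k\ge0$. The maximal rank $d$ of $DP^j$ on $\mathbb C^n$ is the same for all $j\ge1$.*

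*Proof.* Let $Y_k$ be the Zariski closure of $Q^k(\mathbb C^n)$. It is irreducible, and its dimension is the maximal rank of $DQ^k$. We have $Y_{k+1}\subset Y_k$, and $Y_{k+1}$ is the closure of $Q(Y_k)$. Hence the sequence is constant as soon as two consecutive terms agree. Each strict inclusion lowers the dimension, so $Y_k=Y_n$ for $k\ge n$. Both claims follow. ∎

Until the end of Theorem 4.1, we fix a persistent observable $g$, with linear part $\ell$. In particular $d\ge1$. For real matrices $U\in\mathbb R^{d\times n}$ and $V\in\mathbb R^{n\times d}$ of norm at most one, put
$$\Delta_j(z)=\det\big(U\,DP^j(z)\,V\big).$$
If $DP^3(y)$ has rank $d$, then so do $DP^2$ and $DP$ at the point $P(y)$. We may therefore fix $U$ and $V$ so that $\Delta_1\circ P\not\equiv0$ and $\Delta_2\circ P\not\equiv0$.

Let $G$ be a nonzero constant multiple of
$$\Delta_1\,\Delta_2\prod_{i=0}^{n-1}\ell\circ Q^i, \tag{2.2}$$
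scaled so that $|G|\le1$ on $\mathbb D(0,8)$. It is a homogeneous polynomial, of degree $\nu$ say. By Lemma 2.2, $G\circ P^j\not\equiv0$ for all $j$. On $\mathbb D(0,8)$, the modulus of each factor in (2.2) lies between $c|G|$ and $C$.

For $\tau\ge1$, we say that $y\in\mathbb D(0,4)$ is *$(\tau,j)$-regular* if
$$|G(P^i(y))|\ge\exp(-\tau q^i)\qquad\text{for }0\le i\le j.$$
We say that $y$ is *$\tau$-regular* if this holds for every $j$. The next lemma shows that a small perturbation of a regular orbit at time $j$ can be reproduced, one step later, by moving the initial point.

**Lemma 2.3.** *There is a constant $\kappa\ge1$ with the following property. Let $y$ be $(\tau,j)$-regular, and put $\delta=\exp(-\kappa\tau q^j)$. Then there is a holomorphic map $\sigma:\mathbb D(y,\delta)\times\mathbb D(0,\delta)\to\mathbb C^n$ such that*
$$P^{j+1}\big(y'+\sigma(y',e)\big)=P\big(P^j(y')+e\big),\qquad\|\sigma(y',e)\|\le\|e\|/\delta. \tag{2.3}$$
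*It is real for real arguments. For given $\tau$ and $j$, the maps attached to different points $y$ agree where both are defined.*

*Proof.* We first bound $\Delta_{j+1}(y)$ from below. Let $1\le i\le j$, $w=P^{i-1}(y)$ and $A=DP(w)$. Since $\Delta_1(w)\neq0$ and $A$ has rank at most $d$, the columns of $AV$ span the range of $A$. Thus $A\,DP^{i-1}(y)V=AVM$ for some $d\times d$ matrix $M$. The chain rule gives
$$\Delta_i(y)=\Delta_1(w)\det M,\qquad\Delta_{i+1}(y)=\Delta_2(w)\det M.$$
Hence $|\Delta_{i+1}(y)|\ge c\exp(-\tau q^{i-1})|\Delta_i(y)|$, and so $|\Delta_{j+1}(y)|\ge\exp(-C\tau q^j)$.

Put $\lambda=\delta^{1/12}$. If $\kappa$ is large enough, then $\lambda$ is smaller than any prescribed constant, and
$$|\Delta_{j+1}(y)|\ge\lambda,\qquad|\Delta_1(P^j(y))|\ge\lambda.$$

We shall use the following form of the implicit-function theorem. Let $\Psi(\xi,p)$ be a polynomial map into $\mathbb C^d$, with $\xi\in\mathbb C^d$, whose first and second derivatives are bounded by $C$ for $\|\xi\|,\|p\|\le1$. Suppose that $\Psi(0,0)=0$ and $|\det\partial_\xi\Psi(0,0)|\ge\mu$, where $\mu$ is small. For $\|p\|\le\mu^4$, the map
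$$\xi\mapsto\xi-\partial_\xi\Psi(0,0)^{-1}\Psi(\xi,p)$$
has derivative of norm at most $C\mu\le\frac12$ on $\|\xi\|\le\mu^2$. It moves the origin by at most $C\mu^3\le\frac12\mu^2$. So $\Psi(\xi,p)=0$ has a unique solution in that ball, the solution is holomorphic in $p$, and $\partial_\xi\Psi$ is nonsingular there.

Now let $w=P^j(y)$. We claim that
$$z,z'\in\mathbb D(w,\lambda^4)\ \text{ and }\ UP(z)=UP(z')\quad\Longrightarrow\quad P(z)=P(z'). \tag{2.4}$$
Apply the preceding paragraph, with $\mu=\lambda$ and $p=(a,b)$, to
$$\Psi=UP(w+a+V\xi)-UP(w+b).$$
Fix $b=z'-w$ and put $\phi(a)=w+a+V\xi(a,b)$. Then $UP\circ\phi$ is constant. At $\phi(a)$ the matrix $U\,DP$ has rank $d$, so it has the same kernel as $DP$. Hence $P\circ\phi$ is also constant. By uniqueness, $\xi$ vanishes at $a=z-w$ and at $a=z'-w$. This proves (2.4).

Finally, apply the same paragraph, with $\mu=\lambda^3$ and $p=(y'-y,e)$, to
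$$\Psi=UP^{j+1}(y'+V\xi)-UP\big(P^j(y')+e\big).$$
For $\|p\|\le\delta$ we obtain a unique solution with $\|\xi\|\le\lambda^6$, and we set $\sigma=V\xi$. The points $P^j(y'+\sigma)$ and $P^j(y')+e$ lie within $C\lambda^6\le\lambda^4$ of $w$. So (2.4) gives the identity in (2.3).

Uniqueness shows that $\sigma(y',0)=0$, that $\sigma$ is real for real arguments, and that it does not depend on $y$. Since $\|\sigma\|\le1$, the Schwarz lemma gives the bound in (2.3). ∎

## 3. Lower bounds along the orbits of the model

The aim of this section is to prove that most real points are $\tau$-regular. Define
$$u_k=q^{-k}\log|G\circ P^k|,\qquad S_k(y,\rho)=\max_{\mathbb D(y,\rho)}u_k.$$
The functions $u_k$ are plurisubharmonic, and $u_k(z)\le\nu\log^+\|z\|$ by homogeneity. If $y$ is $(\tau,j)$-regular and $\delta$ is as in Lemma 2.3, then (2.3) gives
$$S_{k-j}(P^j(y),\eta)\le q^jS_k(y,\eta/\delta)\qquad(k>j,\ 0<\eta\le\delta). \tag{3.1}$$

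We first bound the maxima from below. We then show that, at most points, little is lost when the polydisc shrinks to its centre.

**Lemma 3.1.** *For all $k\ge0$, $y\in\mathbb D(0,4)$ and $0<\rho\le1$,*
$$S_k(y,\rho)\ge-C\big(1+\log(1/\rho)\big).$$

*Proof.* Put $s_k=S_k(0,4)$, which is finite. The polynomial $G\circ P^k$ has degree $\nu q^k$. Bernstein's growth inequality on complex lines through $y$ gives
$$s_k\le S_k(y,8)\le S_k(y,\rho)+\nu\log(8/\rho). \tag{3.2}$$
It remains to bound $s_k$ from below. Fix a point $y_0\in\mathbb D(0,1)$ that is $(\tau_0,1)$-regular for some $\tau_0$, and let $\delta_0$ be the corresponding radius. For $k\ge2$, (3.1) and (3.2) give
$$q\,s_k\ge qS_k(y_0,1)\ge S_{k-1}(P(y_0),\delta_0)\ge s_{k-1}-C.$$
Since $q\ge2$, the sequence $s_k$ is bounded below. ∎

We call a polynomial $W$ *flat* on $\mathbb D(y,\rho)$ if $W(y)\ne0$ and $|W(z)-W(y)|\le\frac12|W(y)|$ throughout that polydisc.

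**Lemma 3.2.** *Let $W$ be a nonzero complex polynomial of degree at most $E$. The set of $y\in B(0,2)$ for which $W$ is not flat on $\mathbb D(y,\rho)$ has measure at most $C(E+1)^{n+2}\rho$.*

*Proof.* Put $\Lambda=1/(3n\rho)$. A nonzero polynomial $H$ in one variable, of degree at most $E$, satisfies $|H'|\le\Lambda|H|$ except within distance $E/\Lambda$ of its roots. The exceptional real points have measure at most $2E^2/\Lambda$.

Apply this, together with Fubini's theorem, to each nonzero partial derivative $\partial^aW$ and each coordinate direction. There are at most $n(E+1)^n$ such pairs. Outside a set of the stated measure, we obtain $|\partial^aW(y)|\le\Lambda^{|a|}|W(y)|$ for all multi-indices $a$. Then $W(y)\ne0$, and Taylor's formula gives $|W(z)-W(y)|\le(e^{1/3}-1)|W(y)|$ on $\mathbb D(y,\rho)$. ∎

The next lemma controls a whole linear space of polynomials by finitely many flatness conditions. It uses the classical factorization of a differential operator by Wronskians [17].

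**Lemma 3.3.** *Let $\mathcal V$ be a complex linear space of polynomials of degree at most $E$, of dimension at most $m$. There is a set $\mathcal W$ of at most $nm$ nonzero polynomials, of degree at most $mE$, with the following property. If all members of $\mathcal W$ are flat on $\mathbb D(y,2\rho)$, then*
$$\max_{\mathbb D(y,\rho)}|h|\le(Cm/\theta)^{nm}\max_{\mathbb D(y,\theta\rho)}|h|\qquad\text{for all }h\in\mathcal V,\ 0<\theta\le1.$$

*Proof.* Fix a coordinate $z_i$. Primes and Wronskians $\operatorname{Wr}$ refer to this variable. Choose $h_1,h_2,\dots\in\mathcal V$ successively so that $W_s=\operatorname{Wr}(h_1,\dots,h_s)\not\equiv0$, for as long as this is possible. The process stops at some $l\le m$. Let $\mathcal W$ consist of the polynomials $W_1,\dots,W_l$ obtained for all $n$ coordinates.

Put $W_0=1$. For $h\in\mathcal V$, define $\psi_s=\operatorname{Wr}(h_1,\dots,h_s,h)/W_s$, so that $\psi_0=h$ and $\psi_l=0$. Jacobi's identity
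$$\operatorname{Wr}\big(W_{s+1},\operatorname{Wr}(h_1,\dots,h_s,h)\big)=W_s\operatorname{Wr}(h_1,\dots,h_{s+1},h)$$
can be written as
$$\psi_s'=b_s\psi_s+\psi_{s+1},\qquad b_s=W_{s+1}'/W_{s+1}-W_s'/W_s\qquad(0\le s<l). \tag{3.3}$$
Rescale so that $\rho=1$. Flatness and Cauchy's estimate give $|b_s|\le2$ on $\mathbb D(y,1)$.

Take $z\in\mathbb D(y,1)$ with $z_i=y_i$, and consider discs centred at $z$ in the $i$-th coordinate direction. Let $M$ be the maximum of $|h|$ on the disc of radius $\theta$. Using (3.3) and Cauchy's estimate on the discs of radii $\theta(1-s/m)$, we find that $|\psi_s(z)|\le(m/\theta+2)^sM$. Gronwall's inequality for the linear system (3.3) then gives $|h|\le e^3(3m/\theta)^mM$ on the disc of radius one. Applying this in each coordinate in turn proves the lemma. ∎

The degree of $G\circ P^k$ is unbounded, so Lemma 3.3 cannot be applied to all these polynomials at once. We replace them by polynomials of low degree, using a variant of Demailly's approximation [3, Proposition 3.1].

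We need the Ohsawa–Takegoshi extension theorem [15] in the one-point form used there. If $\psi$ is plurisubharmonic on the open unit polydisc of $\mathbb C^n$ and $\psi(w)>-\infty$, then there is a holomorphic function $\phi$ on that polydisc with
$$\phi(w)=e^{\psi(w)},\qquad\int|\phi|^2e^{-2\psi}\le C_n,$$
where $C_n$ depends only on $n$.

**Lemma 3.4.** *Let $u$ be plurisubharmonic on $\mathbb C^n$, with $u(z)\le\nu\log^+\|z\|$. Let $T\ge1$, let $L\ge1$ be an integer, and let $w\in\mathbb D(0,4)$ satisfy $u(w)\ge-T$. Then there is a polynomial $h$ of degree at most $2(\nu+1)L$ such that $|h(w)|\ge\frac12e^{Lu(w)}$ and*
$$|h(z)|\le e^{CT}\eta^{-n}\exp\Big(L\max_{\mathbb D(z,\eta)}u\Big)+e^{-LT}\qquad(z\in\mathbb D(0,4),\ 0<\eta\le1).$$

*Proof.* Let $R\ge64$. After rescaling, the extension theorem gives a function $\phi$, holomorphic for $\|z\|<R$, with $\phi(w)=e^{Lu(w)}$ and $\int|\phi|^2e^{-2Lu}\le C_nR^{2n}$. The mean-value inequality yields
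$$|\phi(z)|\le C(R/\eta)^n\exp\Big(L\max_{\mathbb D(z,\eta)}u\Big)\qquad(\|z\|+\eta\le R). \tag{3.4}$$
In particular, $|\phi|\le CR^{\nu L}$ on $\mathbb D(0,R/2)$. On $\mathbb D(0,4)$, the homogeneous part of $\phi$ of degree $s$ is therefore bounded by
$$CR^{\nu L}(8/R)^s\le CR^{\nu L-s/2}.$$

Let $h$ be the Taylor polynomial of $\phi$ of degree $2(\nu+1)L$. Then $|\phi-h|\le CR^{-L}$ on $\mathbb D(0,4)$. Take $R$ to be a sufficiently large constant multiple of $e^T$, so that this error is at most $\frac12e^{-LT}$. The first assertion now follows from $u(w)\ge-T$, and the second from (3.4). ∎

We can now prove the maximal inequality.

**Theorem 3.1.** *Let $G$ be as in (2.2), where $\ell$ satisfies (1.5).*

*(i) For every $\tau\ge1$, the set of points of $B(0,2)$ that are not $\tau$-regular has measure at most $Ce^{-c\tau}$.*

*(ii) For almost every $y\in B(0,2)$,*
$$\lim_{\rho\to0}\ \limsup_{k\to\infty}\ \big(S_k(y,\rho)-u_k(y)\big)=0.$$

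*Proof.* Put $L_j=(j+1)^3$ and
$$\mathcal V_j=\{h\circ P^j:\ \deg h\le2(\nu+1)L_j\}.$$
The dimension $m_j$ of $\mathcal V_j$ grows at most polynomially in $j$. Let $\mathcal W_j$ consist of $G\circ P^j$ and the polynomials that Lemma 3.3 attaches to $\mathcal V_j$. The cardinality of $\mathcal W_j$ and the degrees of its members are at most $C^{j+1}$.

For $t\ge1$, put $\rho_j=e^{-t}A^{-j}$, where $A\ge2$ is a constant. Let $Z_t$ be the set of $y\in B(0,2)$ such that, for every $j\ge0$, all members of $\mathcal W_j$ are flat on $\mathbb D(y,2\rho_j)$. If $A$ is large enough, Lemma 3.2 gives
$$\operatorname{meas}\big(B(0,2)\setminus Z_t\big)\le Ce^{-t}. \tag{3.5}$$

Fix $y\in Z_t$ and $j\ge0$. For $i\le j$ and $z\in\mathbb D(y,\rho_j)$, flatness of $G\circ P^i$ gives $u_i(z)\ge S_i(y,\rho_i)-\log3$. By Lemma 3.1, we may therefore choose $\tau_j=C(t+j)$ so that

- every point of $\mathbb D(y,\rho_j)$ is $(\tau_j,j)$-regular;
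- $S_k(y,\rho_{j+1})\ge-\tau_j$ for every $k$;
- $\rho_{j+1}\ge e^{-\tau_j}$.

Put $T=\tau_jq^j$ and $\delta=e^{-\kappa T}$.

Let $k>j$, and let $y_1$ maximize $u_k$ on $\mathbb D(y,\rho_j)$. The point $w=P^j(y_1)$ satisfies
$$u_{k-j}(w)=q^jS_k(y,\rho_j)\ge-T.$$
Apply Lemma 3.4 to $u_{k-j}$ at $w$, with $L=L_j$. The resulting polynomial $h$ satisfies
$$\max_{\mathbb D(y,\rho_j)}|h\circ P^j|\ge\tfrac12\exp\big(L_jq^jS_k(y,\rho_j)\big). \tag{3.6}$$

For an upper bound, let $y'\in\mathbb D(y,\rho_{j+1}/2)$ and $\eta=\delta\rho_{j+1}/2$. By (3.1),
$$S_{k-j}(P^j(y'),\eta)\le q^jS_k(y',\rho_{j+1}/2)\le q^jS_k(y,\rho_{j+1}).$$
The right-hand side is at least $-T$, and $\eta\ge e^{-CT}$. Lemma 3.4 therefore gives
$$\max_{\mathbb D(y,\rho_{j+1}/2)}|h\circ P^j|\le e^{CT}\exp\big(L_jq^jS_k(y,\rho_{j+1})\big). \tag{3.7}$$

The polynomial $h$ depends on $k$ and $y$, but $h\circ P^j$ always belongs to $\mathcal V_j$. So Lemma 3.3 applies, with $\theta=1/(2A)$. It shows that the left-hand side of (3.6) exceeds that of (3.7) by a factor of at most
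$$(Cm_j)^{nm_j}\le e^{Cq^j}\le e^{CT}.$$
Taking logarithms and dividing by $L_jq^j$, we obtain
$$S_k(y,\rho_j)-S_k(y,\rho_{j+1})\le\frac{C\tau_j}{(j+1)^3}\le\frac{Ct}{(j+1)^2}\qquad\text{for all }k>j.$$

Flatness of $G\circ P^k$ also gives $S_k(y,\rho_k)-u_k(y)\le q^{-k}$. Adding these inequalities, we find that
$$S_k(y,\rho_j)-u_k(y)\le\frac{Ct}{j+1}\qquad(0\le j\le k). \tag{3.8}$$
For $j=0$, (3.8) and Lemma 3.1 show that every point of $Z_t$ is $Ct$-regular. Together with (3.5), this proves (i). Almost every $y$ belongs to some $Z_t$, so (3.8) also proves (ii). ∎

## 4. Fast local convergence

We now transfer these bounds to Newton's method. The conjugacy between $N$ and $Q$ is built only on a closed set of large measure, as in KAM theory [18]. The normalization (2.1) remains in force in the next statement.

**Theorem 4.1.** *Suppose that* **A1**–**A2** *and (1.5) hold. Put $\beta=\alpha/(8q^2)$ and $c_0=\alpha/(32\kappa q)$. For all sufficiently small $r$, and all $\tau$ with $1\le\tau\le c_0\log(1/r)$, there is a map $\Phi:B(0,1)\to B(0,2)$ with the following properties.*

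*(i) The map $\Phi-\mathrm{id}$ has Lipschitz constant at most $\frac12$.*

*(ii) If $y=\Phi(v)$ is $\tau$-regular, the Newton iterates from $x^0=rv$ satisfy*
$$\big\|r^{-2^k}x^k-Q^k(y)\big\|\le r^{\beta2^k}\qquad\text{for all }k\ge0. \tag{4.1}$$

*Proof.* Write $B=B(0,1)$. By the *size* of a map we mean the larger of its supremum norm and its Lipschitz constant.

Put $\zeta_k(v)=r^{-2^k}x^k$. Then
$$\zeta_{k+1}=(Q+E_k)\circ\zeta_k,\qquad E_k(z)=r^{-2^{k+1}}(N-Q)(r^{2^k}z).$$
By Lemma 2.1, the $C^1$ norm of $E_k$ on $B$ is at most $Cr^{\alpha2^k}$. For small $r$, each $Q+E_k$ thus maps $B$ into itself with Lipschitz constant at most one.

Put
$$z_j=\zeta_{nj},\qquad e_j=z_j-P\circ z_{j-1},\qquad\omega_j=r^{\alpha q^{j-1}/2}.$$
The map taking $z_{j-1}$ to $z_j$ is a composition of $n$ maps, each within $Cr^{\alpha q^{j-1}}$ of $Q$ in $C^1$ norm. Hence $e_j$ has size at most $C\omega_j^2\le\omega_j$.

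Let $\sigma_j$ be the map of Lemma 2.3 for the parameters $(2\tau,j)$. By the choice of $c_0$, its radius $\delta_j=\exp(-2\kappa\tau q^j)$ satisfies $\delta_j\ge\omega_j^{1/8}$. We take $r$ so small that, for all $j\ge1$,
$$\omega_j\le\tfrac12\delta_j,\qquad8\omega_j^{3/4}\le\omega_j^{1/2},\qquad\sum_{i\ge j}\omega_i^{1/2}\le2\omega_j^{1/2}\le\tfrac12.$$

We construct maps $\Phi_j:B\to\mathbb R^n$, starting from $\Phi_1=\mathrm{id}$, such that $\Phi_{j+1}-\Phi_j$ has size at most $\omega_j^{1/2}$. Each $\Phi_j$ then takes values in $B(0,2)$ and has Lipschitz constant at most two.

Given $\Phi_j$, let $K_j$ be the set of $v\in B$ for which $\Phi_j(v)$ is $(2\tau,j)$-regular and
$$P^j(\Phi_j(v))=P(z_{j-1}(v)). \tag{4.2}$$
On $K_j$, define $\phi_j(v)=\sigma_j(\Phi_j(v),e_j(v))$. By (2.3), we have $\|\phi_j\|\le\omega_j/\delta_j$ and
$$P^{j+1}\big(\Phi_j(v)+\phi_j(v)\big)=P(z_j(v))\qquad(v\in K_j). \tag{4.3}$$

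Let $v,v'\in K_j$. If $\|v-v'\|\ge\delta_j/4$, the bound on $\|\phi_j\|$ gives
$$\|\phi_j(v)-\phi_j(v')\|\le8\omega_j\delta_j^{-2}\|v-v'\|. \tag{4.4}$$
Otherwise, $\Phi_j(v')\in\mathbb D(\Phi_j(v),\delta_j/2)$. On this polydisc, and for $\|e\|\le\omega_j$, Cauchy's estimates and (2.3) give
$$\|\partial_{y'}\sigma_j\|\le2\omega_j\delta_j^{-2},\qquad\|\partial_e\sigma_j\|\le2\delta_j^{-1}.$$
So (4.4) holds in this case too.

Thus $\phi_j$ has size at most $\omega_j^{1/2}$ on $K_j$. Extend each of its components to $B$ with the same bounds, by McShane's theorem [14] and truncation. If $K_j$ is empty, take $\phi_j=0$. Set $\Phi_{j+1}=\Phi_j+\phi_j$. The limit $\Phi=\lim\Phi_j$ satisfies (i), and $\|\Phi-\Phi_j\|\le2\omega_j^{1/2}$.

Suppose now that $y=\Phi(v)$ is $\tau$-regular. For $i\le j$ we have $e^{-\tau q^i}\ge\omega_j^{1/8}$. Hence, for small $r$,
$$|G(P^i(\Phi_j(v)))|\ge e^{-\tau q^i}-C\omega_j^{1/2}\ge\tfrac12e^{-\tau q^i}\ge e^{-2\tau q^i}.$$
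So $\Phi_j(v)$ is $(2\tau,j)$-regular for every $j\ge1$. Identity (4.2) holds for $j=1$, and (4.3) carries it from $j$ to $j+1$. Therefore $v\in K_j$ for all $j\ge1$.

Since $Q$ has Lipschitz constant at most one on $B(0,2)$, (4.2) gives
$$\|z_j(v)-P^j(y)\|\le\|e_j(v)\|+\|\Phi_j(v)-y\|\le3\omega_j^{1/2}.$$
The final bound also holds for $j=0$, because $\|v-y\|\le2\omega_1^{1/2}$. Finally, let $k=nj+i$ with $0\le i<n$. Taking $i$ further steps, we get
$$\|\zeta_k(v)-Q^k(y)\|\le C\omega_j^{1/2}\le Cr^{2\beta2^k}.$$
This implies (4.1) for small $r$. ∎

Our main result follows. It is stated in the original coordinates.

**Theorem 4.2.** *Suppose that* **A1**–**A2** *hold, and let $g$ be an observable. There are positive constants $c$, $C$ and $r_0$ such that the following statements hold for $0<r\le r_0$ and $0<\epsilon\le1$.*

*(i) If $g$ is persistent, there is a set $X\subset B(x^*,r)$ with*
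$$\operatorname{meas}\big(B(x^*,r)\setminus X\big)\le Cr^{c\epsilon}\operatorname{meas}B(x^*,r)$$
*such that, for every $x^0\in X$ and every $k\ge0$, the Newton iterates satisfy*
$$r^{(1+\epsilon)2^k}\le|g(x^k)|\le r^{(1-\epsilon)2^k} \tag{4.5}$$
*and*
$$|g(x^k)|^{2+\epsilon}\le|g(x^{k+1})|\le|g(x^k)|^{2-\epsilon}. \tag{4.6}$$

*(ii) If $g$ is not persistent, then for every $x^0\in B(x^*,r)$ and every $k\ge n$,*
$$|g(x^k)|\le r^{(1+\alpha2^{-n-1})2^k}.$$

*Proof.* (i) Assume (2.1) at first. Put
$$\epsilon'=\epsilon\min(c_0,\beta/2,1/10),\qquad\tau=\epsilon'\log(1/r).$$
We may suppose that $\tau$ exceeds any given constant, since otherwise the assertion holds with $X$ empty and $C$ large.

Let $X$ consist of the points $rv$ for which $y=\Phi(v)$ is $\tau$-regular. By Theorem 4.1(i), $\Phi$ is injective and its inverse has Lipschitz constant at most two. The bound on the measure therefore follows from Theorem 3.1(i).

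Let $x^0\in X$, and write $k=nj+i$ with $0\le i<n$. Since $\ell\circ Q^i$ is a factor of $G$,
$$|\ell(Q^k(y))|\ge c\,|G(P^j(y))|\ge c\,r^{\epsilon'2^k}.$$
This is much larger than the error in (4.1), because $\epsilon'\le\beta/2$. It also dominates the contribution of the remainder in the definition of $g$, because $\beta\le\alpha$. Hence
$$g(x^k)=r^{2^k}\,\ell(Q^k(y))\,\Big(1+O\big(r^{\beta2^{k-1}}\big)\Big). \tag{4.7}$$

Undoing the scaling changes $r$ by a constant factor. In the original coordinates we thus have
$$(c\,r^{1+\epsilon'})^{2^k}\le|g(x^k)|\le(Cr)^{2^k}.$$
As $\tau$ is large, this gives (4.5) with $\epsilon/5$ in place of $\epsilon$. The ratio $\log|g(x^{k+1})|/\log|g(x^k)|$ then lies between $2(5-\epsilon)/(5+\epsilon)$ and $2(5+\epsilon)/(5-\epsilon)$. This implies (4.6).

(ii) Under (2.1), Lemma 2.1 gives
$$x^k=P(x^{k-n})+O(\|x^{k-n}\|^{q+\alpha}),\qquad\|x^{k-n}\|\le r^{2^{k-n}}.$$
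Since $\ell\circ P\equiv0$, we obtain $|g(x^k)|\le Cr^{(1+\alpha/q)2^k}$. Halving $\alpha/q$ absorbs the constant and the scaling when $r$ is small. ∎

Intersecting finitely many sets $X$, we see that (4.6) holds simultaneously for all persistent errors and residuals. It also holds for the norm of any subvector that contains at least one persistent component. Indeed, that component supplies the lower bound in (4.5), and the upper bound $(Cr)^{2^k}$ is valid for every observable.

Under a nondegeneracy assumption, the loss $\epsilon$ disappears in the limit.

**Theorem 4.3.** *Suppose that* **A1**–**A2** *hold, that $n\ge2$, and that $Q$ has no root in $\mathbb C^n\setminus\{0\}$. Let $g$ be an observable. Suppose that $\ell$ does not vanish identically on any nonzero complex subspace $Z$ that satisfies $(Q^p)^{-1}(Z)=Z$ for some $p\ge1$. Then $g$ is persistent, and for almost every $x^0$ in the set $X$ constructed in Theorem 4.2,*
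$$\lim_{k\to\infty}\frac{\log|g(x^{k+1})|}{\log|g(x^k)|}=2.$$

*Proof.* Assume (2.1). The map $Q$ is onto and $\ell\ne0$, so $g$ is persistent. Moreover, $Q$ induces an endomorphism $f$ of $\mathbb P^{n-1}(\mathbb C)$ of algebraic degree two. Its Green function $\Gamma=\lim2^{-k}\log\|Q^k\|$ is continuous on $\mathbb C^n\setminus\{0\}$ and satisfies $\Gamma\circ Q=2\Gamma$.

We use two known theorems. By [4, Theorem 1.1], there is a proper algebraic set $\mathcal E$ with $f^{-1}(\mathcal E)=f(\mathcal E)=\mathcal E$ such that the normalized pullbacks of any hypersurface containing no irreducible component of $\mathcal E$ converge to the Green current. By [12], or [13, Theorem 1.1], the components of any such invariant set are linear subspaces. The map $f$ permutes these components, and each is its own preimage under some iterate of $f$. Our hypothesis therefore ensures that the first theorem applies to the hyperplane $\ell=0$.

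Put $v_k=2^{-k}\log|\ell\circ Q^k|$. The functions
$$v_k-\Gamma=2^{-k}(v_0-\Gamma)\circ f^k$$
are defined on projective space, and their maxima tend to zero. They form a relatively compact family in $L^1$. By the convergence of currents, every limit is constant, and by Hartogs' lemma the constant is zero. Thus $v_k\to\Gamma$ in $L^1_{\rm loc}(\mathbb C^n\setminus\{0\})$.

We now pass to real points. For a plurisubharmonic function, the mean over $\mathbb D(y,\rho)$ minus the value at $y$ is nonnegative. By (2.2), $u_j$ is a sum of plurisubharmonic functions, among them $2^iv_{nj+i}$ for $0\le i<n$. Hence
$$0\le\operatorname*{mean}_{\mathbb D(y,\rho)}v_{nj+i}-v_{nj+i}(y)\le S_j(y,\rho)-u_j(y).$$
Let $j\to\infty$ and then $\rho\to0$. Theorem 3.1(ii) shows that $v_k(y)\to\Gamma(y)$ for almost every $y\in B(0,2)$.

Since $\Phi^{-1}$ maps null sets to null sets, (4.7) gives
$$2^{-k}\log|g(x^k)|\to\log r+\Gamma(y)<0$$
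for almost every $x^0\in X$. The conclusion follows. ∎

## 5. Applications

Persistence can be checked by evaluating $Q^n$ at one random vector. It also follows from simple structural conditions.

**Proposition 5.1.** *Suppose that* **A1**–**A2** *hold.*

*(i) If $F''(x^*)[v,\cdot]$ is nonsingular for some $v$, then every observable with $\ell\neq0$ is persistent. This includes all errors and all residuals.*

*(ii) Fix any nonzero value of $F''(x^*)$. For all nonsingular $J(x^*)$ outside a proper algebraic set, all errors $x_i-x_i^*$ are persistent, and so are all residuals with $f_i''(x^*)\ne0$.*

*Proof.* (i) Here $DQ(v)$ is nonsingular. In the notation of Lemma 2.2, $Y_1=\mathbb C^n$, and hence $Y_n=\mathbb C^n$.

(ii) Put $b(v)=\frac12F''(x^*)[v,v]$ and $M=J(x^*)^{-1}$, so that $Q=Mb$. Choose a real $v$ with no zero entry, such that $b_i(v)\ne0$ whenever $b_i\not\equiv0$.

For the $i$-th error, $\ell(Q^n(v))$ equals $Q^n(v)_i$. For the $i$-th residual, it equals $b_i(Q^{n-1}(v))$. These are polynomials in $M$. There is a nonsingular $M$ with $Mb(v)=v$, and for this matrix they take the values $v_i$ and $b_i(v)$. So none of the relevant polynomials vanishes identically. ∎

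Consider first a discretized semilinear equation
$$F(x)=Ax+(\varphi_i(x_i))_{i=1}^n$$
that satisfies **A1**–**A2**, with $\varphi_i''(x_i^*)\ne0$ for all $i$. Then $F''(x^*)[v,\cdot]=\operatorname{diag}(\varphi_i''(x_i^*)v_i)$, so part (i) applies. No sign or monotonicity condition on $A$ is needed. Example 1.1 is of this form.

Consider next the minimization of $f(x)$ subject to $c_i(x)=0$, $1\le i\le m$, with data of class $C^{3,\alpha}$. The basic SQP method is Newton's method for the gradient of the Lagrangian $\mathcal L$. Assume that the KKT matrix is nonsingular at the solution. Its derivative in a primal-dual direction $(p,w)$ is
$$\begin{bmatrix}\nabla_x^3\mathcal L[p]+\sum_iw_i\nabla^2c_i&H(p)\\H(p)^T&0\end{bmatrix},\qquad H(p)=\big[\nabla^2c_1\,p\ \cdots\ \nabla^2c_m\,p\big].$$
If this matrix is nonsingular for some $(p,w)$, then (4.6) holds for each primal variable and each multiplier separately, from most primal-dual starting points.

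For instance, suppose that some combination of the constraint Hessians is positive definite, and that $H(p)$ has full column rank for some $p$. Taking $w$ to be a large multiple of that combination verifies the condition, whatever the third derivatives of the objective are. Note that $Q(0,w)=0$ for every $w$. It is therefore essential here that Theorem 4.2 allows $Q$ to have nonzero roots.

Finally, our proofs use the iteration only through Lemma 2.1. They thus apply to the Gauss–Newton method at a zero-residual solution with full column rank, a setting also raised in [9]. Let the residual $R$ satisfy **A2**, and let $J^+$ be the pseudoinverse of its Jacobian. Differentiating $J^+J=I$ shows that $N(x)=x-J^+(x)R(x)$ satisfies
$$DN(x)h=J^+(x)R''(x)[h,x-x^*]+O(\|x-x^*\|^2\|h\|).$$
So Lemma 2.1 and Theorem 4.2 hold with $Q(v)=\frac12J^+(x^*)R''(x^*)[v,v]$.

## 6. Discussion

Theorem 4.2 has three qualifications: the loss $\epsilon$, the exceptional set, and persistence. None of them can be removed.

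*Example 6.1: the order need not be two.* For the system (1.3), we have $Q(v)_{i+1}=v_i^2$. Apply (4.7) to the $i$-th component. For $x^0\in X$ it gives
$$x_i^k=w_{i-k}^{2^k}\,(1+o(1)),$$
where $w$ is a bi-Lipschitz function of $x^0$. The Q-order of this component is therefore
$$2\min_j\frac{\log|w_{j-1}|}{\log|w_j|}.$$
The $n$ ratios have product one, so the order is less than two unless all the $|w_j|$ are equal. It is thus strictly less than two for almost every $x^0\in X$. □

*Example 6.2: the exceptional set can have relative measure $r^\epsilon/4$.* For (1.3) with $n=2$, the Newton map is
$$N(x)=\frac{\big(x_2(x_2-2x_1^2),\ x_1(x_1-2x_2^2)\big)}{1-4x_1x_2}.$$
Put $a_k=-\log|x_1^k|$ and $b_k=-\log|x_2^k|$. As long as these numbers are large and $4/7\le b_k/a_k\le7/4$, we have
$$|a_{k+1}-2b_k|\le1,\qquad|b_{k+1}-2a_k|\le1.$$

Fix $0<\epsilon\le\frac12$, and start in the open set
$$r/2<|x_1^0|<r,\qquad r^{1+\epsilon}/2<|x_2^0|<r^{1+\epsilon}.$$
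Its relative measure is $r^\epsilon/4$. For small $r$, induction shows that $2^{-k}(a_k,b_k)$ stays within distance one of $(a_0,b_0)$ for even $k$, and of $(b_0,a_0)$ for odd $k$. For all even $k$, therefore,
$$\frac{b_{k+1}}{b_k}\le\frac{2(a_0+1)}{b_0-1}.$$
As $r\to0$, the right-hand side tends to $2/(1+\epsilon)<2-\epsilon$. So for small $r$, (4.6) fails infinitely often throughout this set. The bound $Cr^{c\epsilon}$ is thus optimal apart from the values of the constants. □

*Example 6.3: a component that is not persistent may have no Q-rate.* Let $\chi$ be a smooth function of period six that equals zero on $[0,2]$ and one on $[3,5]$. Near zero, define
$$\varphi(s)=\chi\big(\log_2\log(1/s)\big)\,e^{-1/s}\quad(s>0),\qquad\varphi(s)=0\quad(s\le0).$$
The map $F(x)=(x_1+x_1^2,\ x_2-\varphi(x_1))$ is infinitely differentiable near zero, with $J(0)=I$ and $Q(v)=(v_1^2,0)$. Newton's method reads
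$$x_1^{k+1}=\frac{(x_1^k)^2}{1+2x_1^k},\qquad x_2^{k+1}=\varphi(x_1^k)+\varphi'(x_1^k)(x_1^{k+1}-x_1^k).$$

If $x_1^0\ne0$ is small, the increments of $\log_2\log(1/x_1^k)$ tend to one. Modulo six, this sequence therefore visits both $(0,2)$ and $(3,5)$ infinitely often. In the first case $x_2^{k+1}=0$. In the second, $x_2^{k+1}\ne0$ for large $k$. Hence $|x_2^k|$ increases infinitely often, for almost every starting point near the root. □

The results are asymptotic and assume exact arithmetic. We have not optimized the constants, and the exponents supplied by the proof deteriorate rapidly with $n$. The method of [9] keeps some advantages: it needs only a Lipschitz Jacobian, it tolerates inexact steps, and it has no exceptional set of starting points.

## 7. Conclusion

Near a nonsingular root of a system with Hölder continuous second derivatives, the components of Newton's iteration fall into two classes, which are determined by $J(x^*)$ and $F''(x^*)$. The persistent components converge with Q-order arbitrarily close to two, from a proportion of the starting points that tends to one at the root. The others are asymptotically negligible. For persistent components and most starting points, componentwise fast convergence is thus a property of Newton's method itself.

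Example 6.3 is smooth but not analytic. We do not know whether, for analytic systems, the upper bound in (4.6) also holds from most starting points for components that are not persistent.

## References

1. J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Applied Mathematics and Optimization*, 29:161–186, 1994.
2. X. Buff, A. Epstein, and S. Koch. Böttcher coordinates. *Indiana University Mathematics Journal*, 61:1765–1799, 2012.
3. J.-P. Demailly. Regularization of closed positive currents and intersection theory. *Journal of Algebraic Geometry*, 1:361–409, 1992.
4. T.-C. Dinh and N. Sibony. Equidistribution towards the Green current for holomorphic maps. *Annales Scientifiques de l'École Normale Supérieure*, 41:307–336, 2008.
5. C. Favre and M. Jonsson. Brolin's theorem for curves in two complex dimensions. *Annales de l'Institut Fourier*, 53:1461–1501, 2003.
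6. D. Fernández, A.F. Izmailov, and M.V. Solodov. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. *SIAM Journal on Optimization*, 20:3312–3334, 2010.
7. J.E. Fornæss and N. Sibony. Complex dynamics in higher dimension II. In *Modern Methods in Complex Analysis*, pages 135–182. Princeton University Press, 1995.
8. N.I.M. Gould, D. Orban, A. Sartenaer, and Ph.L. Toint. Superlinear convergence of primal-dual interior point algorithms for nonlinear programming. *SIAM Journal on Optimization*, 11:974–1002, 2001.
9. N.I.M. Gould, D. Orban, A. Sartenaer, and Ph.L. Toint. Componentwise fast convergence in the solution of full-rank systems of nonlinear equations. Technical Report TR/PA/00/56, CERFACS, revised 2001.
10. A. Griewank. Starlike domains of convergence for Newton's method at singularities. *Numerische Mathematik*, 35:95–111, 1980.
11. J.H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana University Mathematics Journal*, 43:321–365, 1994.
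12. Y. Luo and S. Meng. Totally invariant subvarieties of $\mathbf P^n$. arXiv:2610.10103, 2026.
13. Y. Matsuzawa and S. Yoshikawa. Totally invariant subsets of endomorphisms of projective space. arXiv:2611.36041, 2026.
14. E.J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.
15. T. Ohsawa and K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Mathematische Zeitschrift*, 195:197–204, 1987.
16. J.M. Ortega and W.C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.
17. G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24:312–324, 1922.
18. J. Pöschel. Integrability of Hamiltonian systems on Cantor sets. *Communications on Pure and Applied Mathematics*, 35:653–696, 1982.
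19. J. Taflin. Equidistribution speed towards the Green current for endomorphisms of $\mathbb P^k$. *Advances in Mathematics*, 227:2059–2081, 2011.
20. Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
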